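\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathrm{N}}

\begin{document}

\title{A Counting Proof of the Capacity of Noise-Free Half-Duplex Relay Cascades with a Single Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source communicates with a sink through a finite cascade of noise-free half-duplex relays. Lutz, Hausl, and K\"otter determined the zero-error capacity of this network. We give a short proof of their formula which treats their ternary and binary relay models together. Both directions rest on one object, the word which a node hears in its listening slots. In a zero-error code, this word determines the message. Conversely, the words heard by the different nodes can be rearranged independently of each other. Counting rearrangements therefore gives matching bounds. The proof needs no cut-set bound, no information inequality, no random coding, and no knowledge of the optimal input distribution. Its only outside ingredient is Stirling's formula.
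\end{abstract}

\section{Introduction}
This paper deals with line networks in which a single source reaches a sink over noise-free links and in which, in each time slot, a relay either transmits or listens. The zero-error capacity of such a cascade is the main result of Lutz, Hausl, and K\"otter \cite[Th.~1]{lhk08}. Our aim is a simpler proof of that result. The networks with two sources, which are also studied in \cite{lhk08}, are not considered.

Relay channels were introduced in \cite{meu71}. Block-wise decoding and forwarding is due to Cover and El Gamal \cite{cov79}, and a version for several relays appears in \cite{xie05}. Uniquely decodable codes for deterministic relay channels were studied in \cite{van92}. Kramer \cite{kra04} observed that a half-duplex relay can convey information through its choice of transmission slots. The timing code of \cite{lhk08} exploits this along a whole cascade: each node knows what its successor is about to forward, and hence knows when the successor listens.

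The proof in \cite{lhk08} and in the journal version \cite{lhk12} has three parts. The general cut-set bound is invoked and its $2^m$ cuts, for $m$ relays, are reduced to $m+1$. The timing code is constructed. Finally, the two are matched by arguing that an optimal input distribution has certain zeros and symmetries. For a related problem with two sources, Lutz, Kramer, and Hausl \cite[Sec.~V]{lkh10} use random superposition codes with typicality decoding, and they derive a direct converse from Fano's inequality, the chain rule, and a time-sharing variable. Kschischang and Lutz \cite{ksc11} give a very simple scheme in which the relays merely repeat symbols. It attains the limiting capacity of long cascades, but in general not the capacity of a finite one.

We will bound the size of the best code from above and from below in terms of the same multinomial coefficients. The code can be built for every empirical input distribution, so the matching step disappears, and the source, the relays, and the two relay models need no separate treatment. The converse reduces to the pigeonhole principle. Entropy enters once, when the coefficients are estimated.

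Several ideas are borrowed. The block pipeline and the adaptation to the successor's listening slots are those of \cite{lhk08}, and our code may be viewed as a fixed-composition form of the codes in \cite{lhk08,lkh10}. Sorting sequences by composition is the method of types \cite{csi98}. The reconstruction step in our converse resembles the way in which sequences of a given Markov type are counted, and it is a combinatorial counterpart of the causality step in \cite[Sec.~V-B]{lkh10}.

\textit{Notation:} Logarithms are to base $2$, and $0\log 0=0$. A \emph{rearrangement} of a word is any word obtained from it by permuting its positions.

\section{Network Model}
The network is that of \cite{lhk08}. Node $0$ is the source, nodes $1,\dots,m$ are relays, and node $m+1$ is the sink. In each slot, node $i$ sends a symbol $X_i\in\{0,1,\N\}$, where $\N$ stands for silence. The sink is always silent, $X_{m+1}=\N$. For $1\le i\le m+1$, node $i$ receives
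\begin{equation}
Y_i=\begin{cases}X_{i-1},&\text{if }X_i=\N,\\ X_i,&\text{if }X_i\in\{0,1\}.\end{cases}
\label{eq:model}
\end{equation}
A \emph{column} is a vector $(x_0,\dots,x_{m+1})$ of symbols with $x_{m+1}=\N$. In the \emph{ternary} model every column is \emph{admissible}. In the \emph{binary} model a column is admissible if $(x_{i-1},x_i)\ne(\N,\N)$ for $1\le i\le m$. Everything below applies to either model.

A code of length $n$ assigns a source word of length $n$ to each message. It also specifies, for each relay and each slot, the symbol sent as a function of the symbols which that relay has received in earlier slots. Only admissible columns may occur. The code is \emph{zero-error} if the word received by the sink determines the message. Let $M(n)$ be the largest number of messages in such a code. It is nondecreasing in $n$, since a slot with the column $(0,\dots,0,\N)$ can always be appended. The zero-error capacity is $C=\limsup_{n\to\infty}n^{-1}\log M(n)$.

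An \emph{array} $A$ of length $n$ is a sequence of $n$ admissible columns. Its rows $\mathbf a_0,\dots,\mathbf a_{m+1}$ list the symbols sent by the individual nodes. Its \emph{type} is the empirical distribution of its columns. For $1\le i\le m+1$, the \emph{heard word} $h_i(A)$ consists of the letters of $\mathbf a_{i-1}$, in their order, in those slots where $\mathbf a_i$ has the letter $\N$. The slot numbers are not recorded. Let $K_i(A)$ be the number of distinct rearrangements of $h_i(A)$, which is $1$ for the empty word, and let
\[
K(A)=\min_{1\le i\le m+1}K_i(A).
\]

\section{Coding Theorems}
\begin{theorem}[Lutz, Hausl, and K\"otter]\label{th:cap}
For every $m\ge1$ and in both models, the zero-error capacity of the single-source cascade is
\begin{equation}
C=\max_{p}\min\{H(Y_1|X_1),\dots,H(Y_m|X_m),H(Y_{m+1})\},
\label{eq:cap}
\end{equation}
where $p$ ranges over the distributions on admissible columns. The maximum is unchanged if $X_0,\dots,X_m$ are required to form a Markov chain.
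\end{theorem}

We obtain this formula from two inequalities between integers.

\begin{theorem}\label{th:count}
For all $n,B\ge1$, with maxima taken over the arrays of length $n$,
\begin{align}
M\bigl(n(B+m)\bigr)&\ge\max_A K(A)^B,\label{eq:lower}\\
M(n)&\le(n+1)^{3^{m+1}}\max_A K(A).\label{eq:upper}
\end{align}
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:code} constructs a code which gives (\ref{eq:lower}). The Appendix proves (\ref{eq:upper}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:cap}]
Since $X_{m+1}$ is constant, the minimum in (\ref{eq:cap}) is the continuous function $F(p)=\min_{1\le i\le m+1}H(Y_i|X_i)$. Let $A$ have length $n\ge2$ and type $p$. The word $h_i(A)$ has length $\ell=n\,p_{X_i}(\N)$ and contains the letter $a$ exactly $k_a=n\,p_{X_{i-1}X_i}(a,\N)$ times. Stirling's formula gives $\log k!=k\log(k/e)+O(\log n)$ for $0\le k\le n$. Hence
\begin{align*}
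\log K_i(A)&=\log\frac{\ell!}{k_0!\,k_1!\,k_{\N}!}\\
&=\ell\log\ell-\sum_a k_a\log k_a+O(\log n)\\
&=nH(Y_i|X_i)+O(\log n).
\end{align*}
The last step holds because $Y_i=X_{i-1}$ when $X_i=\N$, while otherwise $X_i$ determines $Y_i$. Thus
\begin{equation}
n^{-1}\log K(A)=F(p)+O(n^{-1}\log n)
\label{eq:stirling}
\end{equation}
with an absolute implied constant. Together with (\ref{eq:upper}), this gives $C\le\max_pF(p)$.

For the other direction, fix $A$, take $B=\lfloor L/n\rfloor-m$ in (\ref{eq:lower}), and use the monotonicity of $M$ to get
\[
\liminf_{L\to\infty}L^{-1}\log M(L)\ge n^{-1}\log K(A).
\]
Every rational $p$ is the type of arbitrarily long arrays, so by (\ref{eq:stirling}) the left side is at least $F(p)$. By continuity it is at least $\max_pF(p)$. This proves (\ref{eq:cap}) and shows that the upper limit defining $C$ is a limit.

Finally, admissibility and $F$ depend only on the distributions of the pairs $(X_{i-1},X_i)$. These are preserved when $p$ is replaced by the Markov chain $p(x_0)\prod_{i=1}^m p(x_i|x_{i-1})$.
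\end{IEEEproof}

\begin{remark}
If a code makes errors, its correctly decoded messages still form a zero-error code. With $2^{nR}$ equally likely messages, the probability of correct decoding is therefore at most $M(n)2^{-nR}$, which tends to zero for $R>C$. So (\ref{eq:cap}) is also the ordinary capacity, and the strong converse holds. Strong converses for general discrete memoryless networks with a tight cut-set bound are known \cite{fon16,kos17}.
\end{remark}

\section{Coding Strategy}\label{sec:code}
Fix an array $A$ of length $n$. The strategy is to let each node hear a rearrangement of its word $h_i(A)$, where the order of the letters carries the message. The following lemma shows that these orders can be prescribed freely, and that a node only has to know those further down the cascade.

\begin{lemma}\label{le:shuffle}
To every choice of rearrangements $u_i$ of $h_i(A)$, $1\le i\le m+1$, one can assign an array $A[u_1,\dots,u_{m+1}]$ of length $n$ with heard words $u_1,\dots,u_{m+1}$, in such a way that its row $i$ depends only on $u_{i+1},\dots,u_{m+1}$.
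\end{lemma}
\begin{IEEEproof}
We construct rows $\mathbf x_{m+1},\dots,\mathbf x_0$ in this order, each $\mathbf x_i$ being a rearrangement of $\mathbf a_i$. Start with $\mathbf x_{m+1}=\mathbf a_{m+1}$. Given $\mathbf x_i$, permute the slots of the pair of rows $(\mathbf a_{i-1},\mathbf a_i)$ so that the second row becomes $\mathbf x_i$. In the slots where $\mathbf x_i$ has an $\N$, the first row now shows a rearrangement of $h_i(A)$. Permute these slots among themselves so that it shows $u_i$, and call the resulting first row $\mathbf x_{i-1}$.

With a fixed rule for choosing the permutations, $\mathbf x_{i-1}$ is a function of $\mathbf x_i$ and $u_i$, which gives the stated dependence. Every pair of simultaneous symbols in $(\mathbf x_{i-1},\mathbf x_i)$ also occurs in $(\mathbf a_{i-1},\mathbf a_i)$, so all columns are admissible.
\end{IEEEproof}

\begin{example}[Two Ternary Relays, $n=4$]
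The left array below has the heard words $01\N$, $\N\N0$, and $\N\N\N1$, so $K(A)=\min\{6,3,4\}=3$. Prescribing $u_1=1\N0$, $u_2=0\N\N$, $u_3=\N1\N\N$ and working from the bottom row upwards produces the right array.
\[
\begin{array}{c|cccc}
\mathbf a_0&0&1&\N&\N\\
\mathbf a_1&\N&\N&0&\N\\
\mathbf a_2&\N&\N&\N&1\\
\mathbf a_3&\N&\N&\N&\N
\end{array}
\qquad
\begin{array}{c|cccc}
\mathbf x_0&\N&1&\N&0\\
\mathbf x_1&0&\N&\N&\N\\
\mathbf x_2&\N&1&\N&\N\\
\mathbf x_3&\N&\N&\N&\N
\end{array}
\]
\end{example}

\textit{Codebook Construction:} Let $K=K(A)$. For each $1\le i\le m+1$, list $K$ distinct rearrangements $u_i(1),\dots,u_i(K)$ of $h_i(A)$.

\textit{Encoding:} A message is a tuple $(w_1,\dots,w_B)\in\{1,\dots,K\}^B$. Put $w_j=1$ for $j\le0$ and for $j>B$. We use $B+m$ blocks of $n$ slots. In block $b$, node $i$ sends row $i$ of
\[
A\bigl[u_1(w_b),\,u_2(w_{b-1}),\,\dots,\,u_{m+1}(w_{b-m})\bigr].
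\]
By Lemma~\ref{le:shuffle}, it needs only the $w_j$ with $j\le b-i$ to do so.

\textit{Decoding:} We claim that, at the start of block $b$, node $i$ knows all $w_j$ with $j\le b-i$. This always holds for the source, and for the other nodes it holds at $b=1$ because then $j\le0$. If it holds at block $b$, every node can form its row. Each node $i\ge1$ then hears $u_i(w_{b-i+1})$ and looks up $w_{b-i+1}$ in its list, which proves the claim for $b+1$. After block $B+m$, the sink therefore knows $w_1,\dots,w_B$. We have a zero-error code of length $n(B+m)$ with $K^B$ messages, and (\ref{eq:lower}) follows.

\section{Appendix}
\begin{IEEEproof}[Proof of (\ref{eq:upper})]
Take a zero-error code of length $n$, and let $A_w$ be the array sent by the network when the message is $w$.

For each $1\le i\le m+1$, the word $h_i(A_w)$ determines $w$. Indeed, given this word we can replay nodes $i,\dots,m+1$ slot by slot. The symbols they send in a slot follow from what they have received before. By (\ref{eq:model}), these symbols determine what each of them receives in that slot, except for node $i$ when it is silent. In that case node $i$ receives the next unused letter of $h_i(A_w)$. The replay yields the word received by the sink, and hence $w$.

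Now group the messages by the type of $A_w$. There are at most $3^{m+1}$ columns, each occurring between $0$ and $n$ times, so there are at most $(n+1)^{3^{m+1}}$ groups. Consider one group and one of its arrays $A$. For each $i$, the words $h_i(A_w)$ of this group are rearrangements of $h_i(A)$, because the type fixes their letter counts. They are distinct by the previous paragraph. The group thus has at most $\min_iK_i(A)=K(A)$ members, which proves (\ref{eq:upper}).
\end{IEEEproof}

\end{document}
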